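\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\Ln}{L$^\natural$}
\newcommand{\Tprj}{T_{\mathrm{prj}}}
\newcommand{\Tloc}{T_{\mathrm{loc}}}
\newcommand{\round}[1]{\lfloor #1\rceil}
\newcommand{\pmnorm}[1]{\|#1\|_\infty^{\pm}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Warm-Start Guarantee for\\
L/\Ln-Convex Minimization with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

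\begin{document}
\maketitle

\begin{abstract}
A good prediction of an optimal solution can shorten the run of a discrete
optimization algorithm. Sakaue and Oki (2022) proved that steepest descent for an
L/\Ln-convex function, started from a projected and rounded prediction, takes time
proportional to the $\ell_\infty$-error of the prediction. Their proof draws on
several theorems of \textit{discrete convex analysis} (DCA). We give a short proof
from the definition of L/\Ln-convexity alone. Its core is one inequality, obtained
by applying submodularity twice, which yields both the optimality of the output and
the iteration bound, for unit steps and long steps alike and with arbitrary
tie-breaking. An explicit lattice formula shows that the initial point is feasible.
We also recover the known refinements in terms of the distance to the set of all
optimal solutions.
\end{abstract}

\section{Introduction}
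When similar instances of an optimization problem are solved again and again, earlier
solutions suggest where to start on the next instance. Dinitz et al.~\cite{DILMV}
made this precise for weighted bipartite matching by bounding the running time of the
Hungarian method in terms of the $\ell_1$-error of a predicted dual solution.

Sakaue and Oki~\cite{SO22} obtained a general result of this kind for L/\Ln-convex
functions. They project a prediction $\hat p$ onto the convex hull of the feasible
region, round the projection, and run steepest descent. Their main theorem
\cite[Theorem~1]{SO22} says that the rounded point is feasible and that the number of
iterations grows at most linearly with $\|p^*-\hat p\|_\infty$, where $p^*$ is an
optimal solution. It applies to weighted bipartite matching, weighted matroid
intersection, and discrete energy minimization.

Most of the work behind this theorem lies in the results that it quotes. Feasibility
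is deduced from the description of L/\Ln-convex sets by linear
inequalities~\cite{Murota}. The iteration bound is due to Murota and
Shioura~\cite{MS14} for unit steps and to Fujishige, Murota, and Shioura~\cite{FMS}
for long steps. The later refinement~\cite{SO23} quotes the same results. This leads
us to ask: \emph{how much of this theory does the warm-start guarantee need?}

\textbf{Our contribution} is a proof that needs none of it. Let $g$ be L-convex, let
$p^\circ$ be the initial point, and let $m_k$ be the minimum of $g$ over the box
$[p^\circ,p^\circ+k\ones]$. We show that if a point $p$ attains $m_t$ and the steepest
slope at $p$ is $\delta$, then
\[
  m_{k+1}\ge m_k+\delta\qquad\text{for every }k\ge t .
\]
If $\delta=0$, no larger box contains a better point, so $p$ is optimal. If
$\delta<0$, a step of length $\lambda$ at slope $\delta$ achieves all the decrease that
the inequality allows, so the new point attains $m_{t+\lambda}$. The algorithm is
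therefore finished once the box reaches a minimizer. Table~\ref{tab} compares the
ingredients of the two proofs.

\begin{table}[tb]
\centering
\caption{Ingredients of the warm-start guarantee. The last column uses no external
result.}\label{tab}
\medskip
\begin{tabular}{lll}\toprule
Claim & Source in \cite{SO22,SO23} & This paper\\ \midrule
The initial point is feasible & Inequality description \cite{Murota} and a rounding lemma
  & Formula \eqref{eq:lattice}\\
The output is optimal & Local optimality criterion \cite{Murota} & Lemma~\ref{lem:key}\\
Bound for unit steps & \cite[Theorem 1.2]{MS14} & Lemma~\ref{lem:key}\\
Bound for long steps & \cite[Theorem 6.2]{FMS} & Lemma~\ref{lem:key}\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
\paragraph{Iteration bounds for steepest descent.}
Murota~\cite{Murota-SD} analyzed the method under a tie-breaking rule. Kolmogorov and
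Shioura~\cite{KS} obtained a bound linear in the $\ell_\infty$-diameter of the domain,
and Murota and Shioura~\cite{MS14} found the exact number of unit steps. Long steps are
treated in~\cite{FMS}; see~\cite{Shioura} for a survey. Applying submodularity to
translates of the current point is a standard tool in this literature. The proof of the
exact bound, written out in~\cite{MS23} for a wider class of functions, shows that each
unit step reduces the distance to the minimizers by one. It selects an extremal nearest
minimizer, shows by contradiction that the step moves the coordinates with the largest
gap, and adjusts the minimizer in a case analysis. Our proof has no extremal choice and
no cases on coordinates, and it needs no separate argument for the stopping rule or for
long steps.

\paragraph{Minimization over growing regions.}
The closest earlier idea is the invariant that the iterates minimize the objective over
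growing balls around the initial point, and we borrow it. It is used by Moriguchi
et al.~\cite[Section~6.1]{MMTT} and by Tamura and Tsurumi~\cite[Section~8.1]{TT} for
wider function classes, with larger neighborhoods and by way of separately proved
parallelogram inequalities. See also Hirai~\cite{Hirai15,Hirai18} for the analogous
geodesic property on graphs. What we add is to compare $m_{k+1}$ with $m_k$ at
\emph{all} radii $k\ge t$ through the same point $p$, directly from submodularity. This
is why one inequality suffices.

\paragraph{Sublattices.}
Our formula for the rounded point is an instance of the classical meet-of-joins
construction, which recovers a sublattice of a product from its two-coordinate
projections~\cite{BP,Topkis}. The same construction underlies the inequality description
of L-convex sets \cite[Section~5.3]{Murota}. We apply it to the rounded point itself, so
the description is not needed.

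\section{Preliminaries}
Let $V=\{1,\dots,n\}$ and let $\ones$ be the all-one vector. Inequalities between
vectors, the maximum $\vee$, the minimum $\wedge$, and the rounding $\round{\cdot}$ act
coordinatewise. Rounding is to a nearest integer with ties going down, so every entry of
$\round{x}-x$ lies in $[-\frac12,\frac12)$. For $x\in\R^V$, put
\[
  \|x\|_\infty^+=\max\{0,x_1,\dots,x_n\},\qquad
  \|x\|_\infty^-=\|{-x}\|_\infty^+,\qquad
  \pmnorm{x}=\|x\|_\infty^++\|x\|_\infty^- .
\]
The last of these is a norm, and $\pmnorm{x}\le2\|x\|_\infty$. For
$g:\Z^V\to\R\cup\{+\infty\}$, the feasible region is
$\dom g=\{p\in\Z^V\mid g(p)<+\infty\}$. We write $\conv$ for the convex hull. We keep
the standing assumption of~\cite{SO22}.

\begin{assumption}\label{ass}
The objective $g$ has $\dom g\neq\emptyset$ and attains its minimum.
\end{assumption}

\subsection{Background on discrete convex analysis}
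The following definition is all that we take from DCA.

\begin{definition}
A function $g:\Z^V\to\R\cup\{+\infty\}$ with $\dom g\ne\emptyset$ is \textit{L-convex}
if it is submodular, i.e.,
\[
  g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)\qquad(p,q\in\Z^V),
\]
and some $r\in\R$ satisfies $g(p+\ones)=g(p)+r$ for all $p$. It is \textit{\Ln-convex}
if $\tilde g(p_0,p)=g(p-p_0\ones)$ is L-convex on $\Z\times\Z^V$.
\end{definition}

An L-convex function with $r\neq0$ is unbounded below. Under Assumption~\ref{ass}, an
L-convex $g$ thus satisfies
\begin{equation}\label{eq:shift}
  g(p+k\ones)=g(p)\qquad(p\in\Z^V,\ k\in\Z).
\end{equation}
Feasibility of the initial point rests on the next statement, which is
\cite[Lemma~1]{SO22}. We prove it in Section~\ref{sec:rounding}.

\begin{lemma}\label{lem:round}
If $g$ is L/\Ln-convex and $x\in\conv(\dom g)$, then $\round{x}\in\dom g$.
\end{lemma}

\subsection{Steepest descent method}
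Algorithm~\ref{alg} is the method studied in~\cite{SO22}. Its set of directions is
$\mathcal N=\{0,1\}^V$ in the L-convex case and $\mathcal N=\{0,1\}^V\cup\{0,-1\}^V$ in
the \Ln-convex case. We always have $\delta\le0$, because $\mathcal N$ contains the zero
vector, and $1\in\Lambda$.

\begin{algorithm}[htb]
\caption{Steepest descent from $p^\circ\in\dom g$}\label{alg}
\begin{algorithmic}[1]
\State $p\gets p^\circ$
\Loop
  \State Choose any $d\in\argmin\{g(p+d')\mid d'\in\mathcal N\}$
     \Comment{Local optimization}
  \State $\delta\gets g(p+d)-g(p)$
  \If{$\delta=0$} \Return $p$ \EndIf
  \State $\Lambda\gets\{\lambda'\in\Z_{>0}\mid g(p+\lambda'd)=g(p)+\lambda'\delta\}$
  \State $\lambda\gets\sup\Lambda$ (long step) or $\lambda\gets1$ (unit step)
  \State $p\gets p+\lambda d$
\EndLoop
\end{algorithmic}
\end{algorithm}

The next bound is known~\cite{MS14,FMS}, and it carries the main difficulty of the
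theorem. We prove it in Section~\ref{sec:iterations}, allowing any $\lambda\in\Lambda$
in each iteration.

\begin{proposition}\label{prop}
Let $g$ be L/\Ln-convex, let $p^*$ be any minimizer, and put
$K=\pmnorm{p^*-p^\circ}$. In every run of Algorithm~\ref{alg}, each set $\Lambda$ is
finite, the step lengths sum to at most $K$, and a minimizer is returned within $K+1$
iterations.
\end{proposition}

\section{Warm-start guarantee and its proof}
We now state the main theorem of~\cite{SO22}. As in that paper, an iteration is charged
the cost of its local optimization; Appendix~\ref{app} also accounts for the search for
long steps. We display an additive $1$ that the $\Ord$-notation of~\cite{SO22} leaves
implicit, since one iteration is performed even if $\hat p=p^*$.

\begin{theorem}[{\cite[Theorem 1]{SO22}}]\label{thm}
Let $g:\Z^V\to\R\cup\{+\infty\}$ be L/\Ln-convex and let $p^*$ be any minimizer of $g$.
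Suppose that local optimization takes $\Tloc$ time and that, for each $q\in\R^V$, a point
$\mathcal P(q)\in\conv(\dom g)$ nearest to $q$ in $\pmnorm{\cdot}$ can be found in $\Tprj$
time. Then the following hold for every prediction $\hat p\in\R^V$.
\begin{enumerate}
\item The point $p^\circ=\round{\mathcal P(\hat p)}$ belongs to $\dom g$ and is computed
in $\Ord(\Tprj+|V|)$ time.
\item Started from $p^\circ$, Algorithm~\ref{alg} returns a minimizer of $g$ within
$4\|p^*-\hat p\|_\infty+2$ iterations, hence in
$\Ord(\Tloc(\|p^*-\hat p\|_\infty+1))$ time.
\end{enumerate}
\end{theorem}

\begin{proof}
The deduction from Lemma~\ref{lem:round} and Proposition~\ref{prop} is the one
in~\cite{SO22}. Put $x=\mathcal P(\hat p)$. Rounding $x$ takes $\Ord(|V|)$ time, so
Lemma~\ref{lem:round} gives the first claim. Since $p^*\in\conv(\dom g)$, the point $x$
is at least as close to $\hat p$ as $p^*$ is. Therefore
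\begin{equation}\label{eq:triangle}
  \pmnorm{p^*-p^\circ}
  \le\pmnorm{p^*-\hat p}+\pmnorm{\hat p-x}+\pmnorm{x-p^\circ}
  \le2\pmnorm{p^*-\hat p}+1
  \le4\|p^*-\hat p\|_\infty+1,
\end{equation}
and Proposition~\ref{prop} gives the second claim.
\end{proof}

It remains to prove Proposition~\ref{prop} and Lemma~\ref{lem:round}. In
Sections~\ref{sec:iterations} and~\ref{sec:rounding}, $g$ is L-convex.
Section~\ref{sec:natural} transfers both statements to the \Ln-convex case.

\subsection{Number of iterations}\label{sec:iterations}
For each integer $k\ge0$, define
\[
  B_k=\{q\in\Z^V\mid p^\circ\le q\le p^\circ+k\ones\},\qquad m_k=\min_{q\in B_k}g(q).
\]
Every $m_k$ is finite because $p^\circ\in B_k$.

\begin{lemma}\label{lem:key}
Let $p$ minimize $g$ over $B_t$, and let $\delta=\min_{d\in\{0,1\}^V}g(p+d)-g(p)$. Then
$m_{k+1}\ge m_k+\delta$ for every $k\ge t$. Consequently,
\begin{equation}\label{eq:key}
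  m_{t+j}\ge g(p)+j\delta\qquad(j=0,1,2,\dots).
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ minimize $g$ over $B_{k+1}$. Submodularity, applied to $q$ and $p$ and then to
$q\vee p$ and $p+\ones$, gives
\[
  g(q)+g(p)+g(p+\ones)\ \ge\
  g(q\wedge p)+g\bigl((q\vee p)\wedge(p+\ones)\bigr)+g\bigl(q\vee(p+\ones)\bigr).
\]
The three points on the right lie in $B_t$, in $p+\{0,1\}^V$, and in $B_k+\ones$,
respectively; the last membership uses $k\ge t$. With \eqref{eq:shift}, we obtain
\[
  m_{k+1}+2g(p)\ \ge\ g(p)+\bigl(g(p)+\delta\bigr)+m_k .
\]
This is the first assertion, and summing it over $k=t,\dots,t+j-1$ gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop} for L-convex $g$]
The point $p^*+\|p^*-p^\circ\|_\infty^-\ones$ lies in $B_K$ and is a minimizer by
\eqref{eq:shift}. Hence $m_k=\min g$ for all $k\ge K$.

Let $t$ be the sum of the step lengths used so far. We show by induction that
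\emph{the current point $p$ minimizes $g$ over $B_t$}. This holds at the start, since
$B_0=\{p^\circ\}$. Consider an iteration at whose beginning it holds.

If $\delta=0$, then \eqref{eq:key} gives $\min g=m_{t+K}\ge g(p)$, so the returned point
is a minimizer.

If $\delta<0$, take any $\lambda\in\Lambda$. Then $p+\lambda d\in B_{t+\lambda}$, and
\eqref{eq:key} with $j=\lambda$ and $j=\lambda-1$ gives
\[
  g(p+\lambda d)=g(p)+\lambda\delta\le m_{t+\lambda}
  \qquad\text{and}\qquad
  g(p+\lambda d)<g(p)+(\lambda-1)\delta\le m_{t+\lambda-1}.
\]
The first inequality completes the induction. The second shows
$m_{t+\lambda-1}>\min g$, and thus $t+\lambda\le K$. So $\Lambda$ is finite and the step
lengths sum to at most $K$. Each step has length at least one, so the algorithm returns
within $K+1$ iterations.
\end{proof}

\subsection{Feasibility of the rounded point}\label{sec:rounding}
\begin{proof}[Proof of Lemma~\ref{lem:round} for L-convex $g$]
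By the definition of L-convexity, $\dom g$ is closed under $\vee$, $\wedge$, and adding
integer multiples of $\ones$. Choose a finite $F\subseteq\dom g$ with $x\in\conv(F)$, and
put $z=\round{x}$. It suffices to verify
\begin{equation}\label{eq:lattice}
  z=\bigwedge_{i\in V}v^i,\qquad\text{where}\quad
  v^i=\bigvee_{s\in F}\bigl(s+(z_i-s_i)\ones\bigr).
\end{equation}
A maximum is at least a weighted average, and the entries of $z-x$ lie in
$[-\frac12,\frac12)$. Hence, for all $i,j\in V$,
\[
  v^i_j=z_i+\max_{s\in F}(s_j-s_i)\ \ge\ z_i+x_j-x_i\ >\ z_j-1 .
\]
By integrality, $v^i\ge z$. Since also $v^i_i=z_i$, formula \eqref{eq:lattice} follows.
\end{proof}

\subsection{\Ln-convex functions}\label{sec:natural}
Let $g$ be \Ln-convex. Then $\tilde g=g\circ\pi$ is L-convex, where $\pi$ is the linear
map $\pi(p_0,p)=p-p_0\ones$.

\paragraph{Rounding.}
If $x\in\conv(\dom g)$, then $(0,x)\in\conv(\dom\tilde g)$. The L-convex case gives
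$(0,\round{x})\in\dom\tilde g$, that is, $\round{x}\in\dom g$.

\paragraph{Iterations.}
The map $\pi$ sends $\{0,1\}\times\{0,1\}^V$ onto $\{0,1\}^V\cup\{0,-1\}^V$, and
$\tilde g(\tilde p+\lambda\tilde d)=g(\pi(\tilde p)+\lambda\pi(\tilde d))$. Replacing each
direction by a $0/1$ preimage therefore turns a run for $g$ from $p^\circ$ into a run for
$\tilde g$ from $(0,p^\circ)$, with the same objective values and the same $\delta$,
$\Lambda$, and $\lambda$. The point $(0,p^*)$ minimizes $\tilde g$, and
$\pmnorm{(0,p^*-p^\circ)}=K$. Thus Proposition~\ref{prop} for $\tilde g$ implies it
for $g$. The proof of Theorem~\ref{thm} is complete.

\section{Distance to the set of optimal solutions}
Two known refinements follow with little further work. Neither is used above.

\paragraph{Exact count.}
Let $\mu=\min\{\pmnorm{p^*-p^\circ}\mid p^*\in\argmin g\}$. Suppose that a run has total
step length $t$ and output $p$. Every $d\in\mathcal N$ has $\pmnorm{d}\le1$, so
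Proposition~\ref{prop} gives $\mu\le\pmnorm{p-p^\circ}\le t\le\mu$. The output is
therefore a minimizer nearest to $p^\circ$, and the unit-step method takes exactly
$\mu+1$ iterations, as shown in~\cite{MS14}.

\paragraph{Fractional optimal solutions.}
For L-convex $g$, the set $\argmin g$ is closed under $\vee$ and $\wedge$ by
submodularity, and under adding $\pm\ones$ by \eqref{eq:shift}. The proof of
Lemma~\ref{lem:round}, through $\tilde g$ if $g$ is \Ln-convex, thus shows that
$\round{y}$ is a minimizer for every $y\in\conv(\argmin g)$. Estimate
\eqref{eq:triangle} holds with $y$ in place of $p^*$, so
$\pmnorm{\round{y}-p^\circ}\le2\pmnorm{y-\hat p}+2$. Hence $2\pmnorm{y-\hat p}+3$
iterations suffice, which gives the time bound of \cite[Theorem~1]{SO23}.

\section{Conclusion}
We have derived the warm-start guarantee of Sakaue and Oki from submodularity and
invariance along $\ones$. One inequality between minima over consecutive boxes handles
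the stopping rule, unit steps, and long steps, and one lattice formula handles rounding.

A limitation of the argument is that it adds function values. As written, it does not
cover the quasi \Ln-convex functions of~\cite{MS23}, which are defined only by comparing
values. It would be interesting to know which of the classes
in~\cite{Hirai18,MMTT,TT} admit an equally short analysis of long steps.

\appendix
\section*{Appendix}
\section{Cost of finding long steps}\label{app}
We show that all long steps of a run can be found with at most $K$ additional evaluations
of $g$. By Section~\ref{sec:natural}, we may take $g$ to be L-convex. For
$d\in\{0,1\}^V$ and an integer $j\ge0$, the points $p+(j+1)d$ and $p+\ones$ have meet
$p+d$ and join $p+jd+\ones$. Submodularity and \eqref{eq:shift} give
\[
  g(p+(j+1)d)\ge g(p+jd)+\delta .
\]
Thus $g(p+jd)-j\delta$ is nondecreasing in $j$, and $\Lambda=\{1,\dots,\lambda\}$ for the
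long step $\lambda$. Testing $j=2,3,\dots$ until the first failure finds $\lambda$ with
$\lambda$ evaluations. By Proposition~\ref{prop} and \eqref{eq:triangle}, the total is at
most $K\le4\|p^*-\hat p\|_\infty+1$. The time bound of Theorem~\ref{thm} therefore
includes the step-length search whenever forming a point and evaluating $g$ there takes
$\Ord(\Tloc)$ time.

\end{document}
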